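# Estimating the precision matrix when $p>n$: the critical ratio and the Fisher information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ independent observations $\Sigma^{1/2}x_1,\dots,\Sigma^{1/2}x_n$ of dimension $p$, where the coordinates of $x_j$ are i.i.d. with a known symmetric law, $\Sigma$ has a bounded condition number, and $p/n\to c$. We ask when the entries of $\Sigma^{-1}$ can be estimated at the rate $n^{-1/2}$, and $p^{-1}\mathrm{tr}\,\Sigma^{-1}$ at the rate $n^{-1}$, without sparsity. For normal data these rates are lost at $c=1$. We prove that for every non-normal law with an exponential moment, and every bound on the condition number, they persist in a range of $c>1$. As the condition number tends to one, this range extends to $c<1+(J-1)^2$, where $J$ is the Fisher information of the law. For smooth sub-Gaussian laws the threshold is sharp: above it, every estimator loses a power of $n$.

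AMS 2020 subject classifications: 62H12, 62C20, 60B20

*Keywords:* Fisher information, large-dimensional asymptotics, minimax rate, Moore–Penrose inverse, precision matrix.

## 1 Introduction

Portfolio weights, partial correlations and discriminant rules are functions of the precision matrix $\Sigma^{-1}$. If $p>n$, the sample covariance matrix $S_n$ is singular, and its Moore–Penrose inverse $S_n^+$ is a common substitute [Srivastava (2007)]. With the aim of constructing better estimators and tests, Bodnar, Dette and Parolya (2016) derived the limiting spectral distribution of $S_n^+$ in the model $Y_n=\Sigma^{1/2}X_n$. They also showed that its normalized linear spectral statistics fluctuate on the scale $n^{-1}$. This raises the question of whether $\Sigma^{-1}$ itself can be estimated with such accuracy.

Later work points to an obstruction at $c=1$. Bodnar and Parolya (2024) computed the limits of weighted traces of $S_n^+$, which involve regularized inverses of $\Sigma$. Deitmar (2025) obtained the rate $n^{-1+\varepsilon}$ for population spectral statistics by inverting the Marchenko–Pastur equation. That method reaches the population resolvent at the points $s$ with $c\int t^2|t-s|^{-2}dH(t)<1$, where $H$ is the population spectral distribution. The origin is such a point only if $c<1$. For $p>n$, Hong, Li and Pan (2026) gave consistent estimators of quadratic forms of $\Sigma^{-1}$, and Lu (2026) studied optimal rates for linear functionals in regression. The root-$n$ results of Chen, Liu and Mukherjee (2024) for an unknown covariance require $S_n$ to be invertible.

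Since the Marchenko–Pastur equation is the same for all laws of the entries, one might expect the obstruction to be universal too. We show that it is not, and that among smooth symmetric sub-Gaussian laws it characterizes the normal law. For nearly spherical covariance matrices the critical ratio is
$$1+(J-1)^2 .$$
Our estimators use the sample covariance matrix of coordinatewise transformed data as a control variate for $S_n$.

Several ideas come from earlier work. Non-normality identifies a mixing matrix in independent component analysis [Comon (1994)]. Entrywise transformations lower the detection threshold for a single spike [Perry et al. (2018); Jung, Chung and Lee (2021)], and these are the closest precedents for the role of $J$. Kong and Valiant (2017) used unbiased estimators of polynomials in $\Sigma$. The lower bound combines the argument of Chapman and Robbins (1951) with a duality between approximation and priors, as in Lepski, Nemirovski and Spokoiny (1999).

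Section 2 contains the assumptions and a general construction of estimators. Section 3 gives the two upper bounds and the lower bound. Technical proofs are collected in Section 4.

## 2 Preliminaries and a construction of estimators

We use the following notation and assumptions.

- **(A1)** The entries of the $p\times n$ matrix $X_n$ are i.i.d. copies of a symmetric variable $X$ with known law, $EX^2=1$ and $Ee^{\delta|X|}<\infty$ for some $\delta>0$. Its cumulants are $\kappa_r$. We put $J=\int (f')^2/f$ if $X$ has an absolutely continuous density $f$, and $J=\infty$ otherwise. Recall that $J\ge1$, with equality only for the normal law.
- **(A2)** (Used only for the lower bound.) The density is $f=e^{-V}$, where $V$ is smooth with bounded derivatives of orders $2,\dots,6$, and $Ee^{\delta X^2}<\infty$ for some $\delta>0$.
- We observe $Y_n=A_0X_n$, where $A_0=\Sigma^{1/2}$ is the positive definite root and $I\le\Sigma\le\tau I$ for a given $\tau>1$. The lower bound $I$ only fixes the scale. A generic column of $Y_n$ is denoted by $y$.
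- $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. $\|B\|_1$ is the largest absolute row or column sum, so that $\|B\|\le\|B\|_1$. For a linear map between matrix spaces, $\|\cdot\|_*$ is the larger of the norms induced by $\|\cdot\|$ and by $\|\cdot\|_F$.
- $B'$ is the transpose, without conjugation, and $B^{\circ r}$ is the Hadamard power. Recall that $\|B\circ H\|\le\|B\|\|H\|$.
- An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-n^{\delta}}$ for some $\delta>0$ and all large $n$. All constants and error terms are uniform in $\Sigma$.
- The pair $(c,\tau)$ is called *parametric* if, whenever $p/n\to c$, there are matrix estimators $\widehat\Omega_n$ such that for all large $n$ and all real $p\times p$ matrices $\Theta$
$$\sup_{I\le\Sigma\le\tau I}E\big|\mathrm{tr}\,\Theta(\widehat\Omega_n-\Sigma^{-1})\big|^2\le \frac{C\|\Theta\|_F^2}{n}.\tag{2.1}$$
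Taking $\Theta=I/p$ gives the rate $n^{-1}$ for $p^{-1}\mathrm{tr}\,\Sigma^{-1}$. Taking $\Theta$ of rank one gives the rate $n^{-1/2}$ for entries and bilinear forms.

Let $g$ be an odd polynomial of degree $m\ge3$, applied to vectors coordinatewise, with derivative $g^{(1)}$. Put
$$\Lambda=\mathrm{diag}\big(Eg^{(1)}(y_i)\big),\qquad z=g(y)-\Lambda y,$$
$$h(y)=\big(yy',\ g(y)y',\ g(y)g(y)',\ g^{(1)}(y)\big).$$
If two polynomials are used, $h$ contains the blocks of both. We regard $h(y)$ as a Euclidean vector with mean $\mu$ and covariance matrix $\Gamma$. The matrices $\Sigma$, $Ezy'$ and $Ezz'$ are polynomials in $\mu$, which we denote by $\Sigma(\mu)$, $\mathbf P(\mu)$ and $\mathbf C(\mu)$.

**Lemma 2.1.** *Under (A1), $\|\Gamma\|\le C$.*

The proofs of Lemmas 2.1, 2.3 and 2.4 are in Section 4.

Let $Z=(Z_1+iZ_2)/\sqrt2$, where $Z_1,Z_2$ are independent $N(0,\Gamma/n)$ vectors. Monomials in independent standard complex Gaussian variables are orthogonal. Hence every polynomial $q$ satisfies
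$$E|q(\mu+Z)-q(\mu)|^2=\sum_{k\ge1}\frac{\|\nabla^kq(\mu)\|_\Gamma^2}{k!\,n^k}\le\frac{\|\Gamma\|}{n}E|\nabla q(\mu+Z)|^2,\tag{2.2}$$
where $\|\cdot\|_\Gamma$ is the seminorm defined by $\Gamma^{\otimes k}$.

If a matrix $R$ is a linear function of $h(y)$, we write $Z[R]$ for the same function of $Z$. By Lemma 2.1 and a net argument, the matrix blocks of $Z$ have spectral norm $O(1)$, both w.o.p. and in every $L^k$. Then (2.2) and Gaussian hypercontractivity [Janson (1997), Chapters 5–6] give the following fact.

**(G)** If a matrix is formed from the blocks of $Z$ and deterministic matrices of bounded norm by a fixed number of sums, transposes, ordinary products and Hadamard products, then w.o.p. all its entries are within $n^{-1/3}$ of their values at $Z=0$.

Here the last block of $Z$ is read as a diagonal matrix. In particular it has norm $o(1)$, so that w.o.p., in spectral norm,
$$\begin{aligned}\Sigma(\mu+Z)&=\Sigma+Z[yy'],\\ \mathbf P(\mu+Z)&=\mathbf P(\mu)+Z[zy']+o(1),\\ \mathbf C(\mu+Z)&=\mathbf C(\mu)+Z[zz']+o(1).\end{aligned}\tag{2.3}$$

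The next lemma reduces estimation to finding a formula for $\Sigma^{-1}$ that is stable under the complex noise $Z$.

**Lemma 2.2.** *Let $\Phi(\nu,\zeta,A)$ and $\Psi(\nu,\zeta,A)$ be matrix-valued polynomials of degree $O(\log n)$, with real coefficients not depending on $\Sigma$. Suppose that $\Phi(\nu,0,A)$ does not depend on $A$ and that the following hold.*

*(i) For $\nu=\mu$, and w.o.p. for $\nu=\mu+Z$, there is a closed spectral-norm ball $\mathfrak B\subset\mathbb C^{p\times p}$ such that for $A\in\mathfrak B$ and $|\zeta|\le2$*
$$\Phi\in\mathfrak B,\qquad\|D_A\Phi\|_*\le\tfrac12,\qquad\|\Psi\|\le C,$$
*and $D_\nu\Phi$, $D_\nu\Psi$, $D_A\Psi$ are bounded by $C$ as maps between Frobenius norms.*

*(ii) For $\nu=\mu$ the ball contains $A_0$, and*
$$\|\Phi(\mu,1,A_0)-A_0\|_F+\|\Psi(\mu,1,A_0)-\Sigma^{-1}\|_F\le n^{-1}.$$

*Then there is an estimator satisfying (2.1).*

**Proof.** For $\nu$ as in (i), $\Phi(\nu,\zeta,\cdot)$ has a unique fixed point $A(\nu,\zeta)$ in $\mathfrak B$. By the implicit function theorem it extends holomorphically in both arguments, and $D_\nu A$ is bounded by $2C$. Expand
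$$\Psi(\nu,\zeta,A(\nu,\zeta))=\sum_{j\ge0}F_j(\nu)\zeta^j.$$
Cauchy's estimates bound $\|F_j\|$ and $D_\nu F_j$ by $C2^{-j}$.

Since $\Phi(\nu,0,A)$ is free of $A$, the coefficients are determined by formal substitution. They are therefore real polynomials in $\nu$ that do not depend on $\Sigma$. If $d=\deg\Phi$, induction shows that the $j$th coefficient of $A$ has degree at most $d+jd^2$. Thus
$$F=\sum_{j\le2\log_2n}F_j$$
has degree $D=O(\log^3n)$. By (ii) and the contraction property, $\|F(\mu)-\Sigma^{-1}\|_F\le C/n$.

Let $\widehat\Omega_n$ be the $U$-statistic for $F(\mu)$. This is the unique symmetric multi-affine function of the $n$ observed vectors $h(y)$ that agrees with $F$ when all its arguments coincide. For $q=\mathrm{tr}\,\Theta F$, Hoeffding's decomposition and (2.2) give
$$\mathrm{Var}(\mathrm{tr}\,\Theta\widehat\Omega_n)=\sum_{k=1}^D\frac{\|\nabla^kq(\mu)\|_\Gamma^2}{k!\,n(n-1)\cdots(n-k+1)}\le\frac CnE|\nabla q(\mu+Z)|^2 .$$
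W.o.p. we have $|\nabla q(\mu+Z)|\le C\|\Theta\|_F$. By hypercontractivity, $E|\nabla q|^4\le9^D(E|\nabla q|^2)^2$. Hence
$$E|\nabla q|^2\le C\|\Theta\|_F^2+3^De^{-n^\delta/2}E|\nabla q|^2,$$
and the last term can be absorbed on the left. $\Box$

The stability of a matrix inverse under $Z$ is governed by a variance map.

**Lemma 2.3.** *(a) Let $W=\sum_k\xi_kW_k$, with real symmetric $W_k$ and independent standard complex Gaussian $\xi_k$. Assume that the covariance matrix of the entries of $W$ has norm $O(1/n)$, and put $\mathcal S(K)=\sum_kW_kKW_k$. If $\|\mathcal S^j(I)\|\le1/2$ for some fixed $j$, then w.o.p. $\|(sI+W)^{-1}\|\le C$ for all complex $s$ with $|s|\ge1$.*

*(b) Let $w=z+\lambda y$ and $W=Z[yy'-\varepsilon ww']$, with fixed real $\lambda,\varepsilon$. Put $\Sigma_2=\frac12E(wy'+yw')$ and $\Sigma_3=Eww'$. For symmetric $K$, in spectral norm,*
$$\mathcal S(K)=\frac1n\Big[\mathrm{tr}(K\Sigma)\Sigma-2\varepsilon\,\mathrm{tr}(K\Sigma_2)\Sigma_2+\varepsilon^2\mathrm{tr}(K\Sigma_3)\Sigma_3\Big]+O\Big(\frac{\|K\|}{\sqrt n}\Big).$$

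Finally, we express the moments of $z$ in terms of $A_0$. For a complex matrix $A$ put
$$Q^{rs}(A)=A^{\circ r}(A^{\circ s})',\qquad\omega_{ij}(A)=\max\Big\{\max_{1\le r,s\le m}|Q^{rs}_{ij}|,\ \max_l|A_{il}A_{jl}|\Big\}.$$
The function $\omega_{ij}$ is Lipschitz in spectral norm on bounded sets.

The number $\gamma_k(i)=Eg^{(k)}(y_i)/k!$ is a fixed polynomial in the power sums $\sum_l(A_0)_{il}^r$, $r\ge2$. We use the same polynomial for general $A$. The cumulant expansion of $Eg(y_i)x_l$ gives
$$\mathbf P(\mu)=\mathcal B(A_0)A_0,\qquad\mathcal B(A)_{il}=\sum_{k\ge3}\kappa_{k+1}\gamma_k(i)A_{il}^k .\tag{2.4}$$

**Lemma 2.4.** *There is a real polynomial map $\mathcal C$ of fixed degree, determined by $g$ and the law of $X$, with $\mathbf C(\mu)=\mathcal C(A_0)$. Its diagonal entries are fixed polynomials in the above power sums. For complex $A$ with $\|A\|\le L$ and any matrix $\Pi$,*
$$\|\Pi\circ\mathcal C(A)\|+\|\Pi\circ D\mathcal C(A)\|_*\le C_L\max_{i,j}|\Pi_{ij}|\,\omega_{ij}(A)^{1/2}.$$

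## 3 The critical ratio

### 3.1 Parametric rates beyond $p=n$

**Theorem 3.1.** *Assume (A1) and let $X$ be non-normal. For every $\tau>1$ there is $c_0>1$ such that $(c,\tau)$ is parametric for all $0<c<c_0$.*

The idea is to subtract from $\Sigma(\nu)$ a multiple of $\mathbf C(\nu)-\mathcal C(A)$. This difference vanishes at the true parameters, while its noise is correlated with that of $\Sigma(\nu)$. Discarding a sparse set of its entries makes the dependence on the unknown $A$ a contraction.

**Proof.** Let $m+1\ge4$ be the first order above two with $\kappa_{m+1}\ne0$, and take $g(x)=x^m$. Then $\mathcal B(A)=\kappa_{m+1}A^{\circ m}$. Put $W=Z[yy'-\varepsilon zz']$.

*Step 1: choice of $\varepsilon$ and $c_0$.* For $s\ge0$ let $G=(\Sigma+sI)^{-1/2}$. In the notation of Lemma 2.3(b) with $\lambda=0$, put $B_1=G\Sigma G$, $B_2=G\Sigma_2G$ and $B_3=G\Sigma_3G$. Equip the symmetric matrices with the inner product $\langle K,K_1\rangle=p^{-1}\mathrm{tr}KK_1$ and its norm $|\cdot|$. Up to $o(1)\|K\|$, the variance map of $GWG$ is $(p/n)\mathcal T$, where
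$$\mathcal T(K)=\langle B_1,K\rangle B_1-2\varepsilon\langle B_2,K\rangle B_2+\varepsilon^2\langle B_3,K\rangle B_3 .$$
The Schur product theorem gives $A_0^{\circ m}\ge I$. So at $s=0$,
$$|\langle B_1,B_2\rangle|=|\kappa_{m+1}|\,p^{-1}\mathrm{tr}(A_0^{-1}A_0^{\circ m})\ge|\kappa_{m+1}|/\sqrt\tau .$$
Hence $|\langle B_1,B_2\rangle|\ge b$ for $s\le s_0$, with constants $b,s_0>0$.

For such $s$ and $|K|=1$, put $a=\langle B_1,K\rangle/|B_1|$. Since $|B_1|\le1$, we have $\langle B_2,K\rangle^2\ge a^2b^2/2-C(1-a^2)$. Therefore
$$-C\varepsilon\le\langle K,\mathcal TK\rangle\le a^2(1-\varepsilon b^2)+C\varepsilon(1-a^2)+C\varepsilon^2 .$$
For $s\ge s_0$ we use $|B_1|\le\tau/(\tau+s_0)$ instead. In both cases, for a small fixed $\varepsilon>0$, the self-adjoint operator $\mathcal T$ has norm at most $1-\varepsilon b^2/2=:1/c_0$.

Let $c<c_0$. Since $\|\mathcal T(K)\|\le C|K|$, a fixed power of the variance map satisfies the hypothesis of Lemma 2.3(a). Apply that lemma for $s$ in a finite net, and use $\|W\|=O(1)$. We obtain constants $R>\tau$ and $0<d<1$ such that w.o.p. the resolvent of $\Sigma+W$ is bounded by $C$ outside the interior of
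$$\mathcal K=\{s\in\mathbb C:\ |s|\le R,\ \mathrm{dist}(s,(-\infty,0])\ge d\}.$$

The same holds for all $M$ within a small fixed distance of $\Sigma+W$. For such $M$ and any polynomial $\varphi$, Cauchy's formula gives
$$\|\varphi(M)\|+\|D\varphi(M)\|_*\le C\sup_{\mathcal K}|\varphi| .\tag{3.1}$$
The complement of $\mathcal K$ is connected. By the Bernstein–Walsh theorem [Ransford (1995), Section 6.3], there are real polynomials $\varphi_n,\psi_n$ of degree $O(\log n)$ within $n^{-2}$ of $s^{1/2}$ and $s^{-1}$ on $\mathcal K$.

*Step 2: discarding entries.* Let $\eta>0$ be small. The constants $C$ below do not depend on $\eta$, but the $o(1)$ terms may. All statements hold w.o.p. for $\nu=\mu+Z$, and also for $Z=0$.

Fix a real polynomial $\varphi$ within $\eta^3$ of $s^{1/2}$ on $\mathcal K$. Put
$$A_*=\varphi(\Sigma),\qquad A_1=\varphi(\Sigma+W),\qquad\mathfrak B=\{A:\|A-A_1\|\le\eta\}.$$
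Let $N_{ij}(A)=\sum_{r,s\le m}(Q^{rs}_{ij})^2$. Choose $\alpha>0$ such that $\alpha N_{ij}(A)\le1$ for all real $A$ with $\|A\|\le\sqrt\tau+1$. Define
$$\Pi_{ij}(\nu)=\big(1-\alpha N_{ij}(\varphi(\Sigma(\nu)))\big)^\ell .$$
For real $A$ we have $Q^{22}_{ij}\ge\max_l|A_{il}A_{jl}|^2$, and so $N_{ij}\ge\min(\omega_{ij}^2,\omega_{ij}^4)$. We can therefore fix $\ell=\ell(\eta)$ such that $\Pi_{ij}(\mu)\,\omega_{ij}(A_*)^{1/2}\le\eta^{3/2}$ for all $i,j$.

By (G), $\Pi_{ij}(\nu)=\Pi_{ij}(\mu)+o(1)$ and $\omega_{ij}(A_1)=\omega_{ij}(A_*)+o(1)$. Also $\|A_0-A_*\|\le\eta^3$. Lemma 2.4 now gives
$$\|\Pi\circ\mathcal C(A_0)\|+\|\Pi\circ\mathcal C(A_1)\|\le C\eta^{3/2},\qquad\sup_{A\in\mathfrak B}\|\Pi\circ D\mathcal C(A)\|_*\le C\eta^{1/2}.\tag{3.2}$$
Moreover $|1-\Pi_{ij}|\le C_\eta|N_{ij}|$, so that $\|\mathbf 1\mathbf 1'-\Pi\|_1\le C_\eta$.

*Step 3: the contraction.* Define
$$M=\Sigma(\nu)-\varepsilon\,\Pi(\nu)\circ\big(\mathbf C(\nu)-\zeta\,\mathcal C(A)\big),\qquad\Phi=\varphi_n(M),\qquad\Psi=\psi_n(M).$$
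By (2.3),
$$M-\Sigma-W=\varepsilon(\mathbf 1\mathbf 1'-\Pi)\circ Z[zz']-\varepsilon\,\Pi\circ\big(\mathcal C(A_0)-\zeta\,\mathcal C(A)\big)+o(1).$$
The first term is $o(1)$, because the entries of $Z[zz']$ are uniformly $o(1)$. So (3.2) gives $\|M-\Sigma-W\|\le C\eta^{3/2}$ on $\mathfrak B$. By (3.1),
$$\|\Phi-A_1\|\le C\eta^{3/2}\le\eta,\qquad\|D_A\Phi\|_*\le C\eta^{1/2}\le\tfrac12$$
once $\eta$ is small.

With $\eta$ fixed, $M$ is formed by a fixed number of operations on matrices of bounded norm. Hence $D_\nu M$ is bounded, and (3.1) gives the remaining bounds in Lemma 2.2(i). At $(\mu,1,A_0)$ we have $M=\Sigma$, which gives (ii). $\Box$

### 3.2 The role of the Fisher information

**Theorem 3.2.** *Assume (A1), let $X$ be non-normal, and let $0<c<1+(J-1)^2$. Then $(c,\tau)$ is parametric for some $\tau>1$.*

The number $\tau$ does not depend on $n$, and no condition is placed on the eigenvectors of $\Sigma$. For the Laplace law the theorem covers $c<2$. For the uniform law and for discrete laws it covers every $c$.

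**Proof.** *Step 1: choice of $g$.* Let $\lambda_*$ be the supremum of $Eg^{(1)}(X)$ over odd polynomials with $EXg(X)=0$ and $Eg(X)^2\le1$. We claim that $J\le1+\lambda_*^2$.

Suppose $\lambda_*<\infty$. Split a polynomial $g$ into its even part, its projection on $x$, and the remainder. This gives $(Eg^{(1)}(X))^2\le(1+\lambda_*^2)Eg(X)^2$. Thus $Eg^{(1)}(X)=Eg(X)\phi(X)$ for all polynomials $g$ and some $\phi$ with $E\phi(X)^2\le1+\lambda_*^2$. The exponential moment and analytic continuation extend this identity to $g(x)=e^{itx}$. Hence $X$ has an absolutely continuous density with $f'=-\phi f$, and the claim follows.

We may therefore fix an odd $g$ with $EXg(X)=0$ and $Eg(X)^2\le1$ such that $\lambda=Eg^{(1)}(X)>0$ satisfies $c<1+\lambda^4$.

*Step 2: recovering $A_0$.* Let $\eta$ be small and $\tau=1+\eta^2$. We use a second polynomial $x^d$, where $d+1\ge4$ is the first order above two with $\kappa_{d+1}\neq0$. Let $T(\nu)$ be its matrix $\mathbf P(\nu)$ divided by $\kappa_{d+1}$. By (2.3) and (2.4),
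$$T(\mu)=A_0^{\circ d}A_0,\qquad T(\mu+Z)=I+W_0+O(\eta^2).$$
Here $W_0$ is Gaussian, and w.o.p. it has bounded norm and entries $o(1)$. Put $\mathfrak B=\{A:\|A-I-W_0\|\le\eta\}$ and
$$\widetilde A=A-\frac{\mathrm{diag}(A^{\circ d}A-T(\nu))}{d+1},\qquad\Phi=T(\nu)+\zeta\,(I-\widetilde A^{\circ d})A .$$

For $A\in\mathfrak B$ we have $|A_{ii}-1|\le2\eta$, and the off-diagonal part of every row and column has $\ell^3$-norm at most $2\eta$. Hence
$$(A^{\circ d}A)_{ii}=A_{ii}^{d+1}+O(\eta^3),\qquad\widetilde A_{ii}=1+O(\eta^2),\qquad\|I-\widetilde A^{\circ d}\|\le C\eta^2 .$$
The derivative of $\widetilde A_{ii}$ in a direction $H$ is
$$(1-A_{ii}^d)H_{ii}-\frac1{d+1}\sum_{l\ne i}\big(dA_{il}^{d-1}A_{li}H_{il}+A_{il}^dH_{li}\big).$$
It is at most $C\eta$ times the sum of the Euclidean norms of the $i$th row and column of $H$. For $l\neq i$, the derivative of $\widetilde A_{il}^d$ is at most $C\eta|A_{il}||H_{il}|$. Consequently
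$$\|D_A\Phi\|_*\le C\eta,\qquad\|\Phi-I-W_0\|\le C\eta^2 .$$
Also $\Phi(\mu,1,A_0)=A_0$. Thus $\Phi$ meets the conditions of Lemma 2.2 for small $\eta$.

*Step 3: inversion.* With $\mathbf P,\mathbf C,\mathcal B,\mathcal C$ belonging to $g$, define
$$P_1=\mathbf P(\nu)-(\mathcal B(A)+\lambda I)A,$$
$$M=(1-\lambda^4)\Sigma(\nu)-\lambda^3(P_1+P_1')-\lambda^2\big(\mathbf C(\nu)-\mathcal C(A)\big).$$
At $(\mu,A_0)$ we have $P_1=-\lambda A_0$, so that
$$M=A_0\big[(1-\lambda^4)A_0+2\lambda^4I\big].\tag{3.3}$$

For $A\in\mathfrak B$, (G) shows that the power sums $\sum_lA_{il}^r$, $r\geq2$, equal $1+O(\eta)$, and that $\omega_{ij}(A)=O(\eta)$ for $i\ne j$. Since $\mathcal B(I)=-\lambda I$, formula (2.4) gives $\|\mathcal B(A)+\lambda I\|\le C\eta$. Lemma 2.4 with $\Pi=\mathbf 1\mathbf 1'-I$ gives $\|\mathcal C(A)-\mathcal C(A_0)\|\le C\eta^{1/2}$. By (2.3), therefore,
$$M=(1+\lambda^4)I+W+O(\eta^{1/2}),\qquad W=Z[yy'-\lambda^2ww'],\quad w=z+\lambda y .$$

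If $\Sigma=I$, then $w=g(y)$ is uncorrelated with $y$ and $Eww'\le I$. In general Lemma 2.3(b) thus yields
$$\|\mathcal S(I)\|\le c(1+\lambda^4)+C\eta^2+o(1).$$
Since $c<1+\lambda^4$, we can fix $r_0$ with $\sqrt{c(1+\lambda^4)}<r_0<1+\lambda^4$. Lemma 2.3(a) applies to $W/r_0$, uniformly in small $\eta$. Hence, for small $\eta$, (3.1) holds with $\mathcal K$ the disc of radius $r_0$ about $1+\lambda^4$.

This disc excludes the origin. Let $\psi_n$ be a Taylor polynomial of $1/s$ of degree $O(\log n)$ with error at most $n^{-2}$ on it, and put
$$\Psi=\Big(\big[(1-\lambda^4)A+2\lambda^4I\big]\psi_n(M)\Big)^2 .$$
By (3.1) and (3.3), $\Psi$ meets the conditions of Lemma 2.2. $\Box$

### 3.3 Sharpness of the threshold

**Theorem 3.3.** *Assume (A1) and (A2). Let $\tau>1$ and $p/n\to c>1+(J-1)^2$. There is $\gamma>0$ such that for all large $n$*
$$\inf_{\widehat\theta}\sup_{I\le\Sigma\le\tau I}\big(E|\widehat\theta-\theta(\Sigma)|^2\big)^{1/2}\ge\begin{cases}n^{-1+\gamma},&\theta(\Sigma)=p^{-1}\mathrm{tr}\,\Sigma^{-1},\\ n^{-1/2+\gamma},&\theta(\Sigma)=(\Sigma^{-1})_{ij}.\end{cases}$$

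The proof adds many weak spikes and changes their strengths one at a time. It therefore needs only a second moment for one spike.

Put $\delta=1/20$ and $r=\lfloor p^\delta\rfloor$. Let $u$ be the random vector with $u_1=u_2=p^{-1/4}$ and independent uniform signs $u_i=\pm p^{-1/2}$ for $i\ge3$. Let $A=I+UTU'$, where $U$ has at most $r$ columns, each a possible value of $u$, and $T$ is diagonal with entries in $[0,\rho]$. Call $u$ *admissible* if $|U'u|_\infty\le p^{-1/2+\delta}$. With $P_A$ the law of $AX_n$, define
$$\mathbf L_t=E_u\Big[\mathbb 1\{u\text{ admissible}\}\frac{dP_{A+tuu'}}{dP_A}\Big],$$
$$\mathcal Q(s,t)=st\big[(2+Js)(2+Jt)+2(J-1)\big].$$

**Lemma 3.1.** *If $\rho>0$ is small, then uniformly in $A$ and $s,t\in[0,\rho]$,*
$$E_{P_A}\mathbf L_s\mathbf L_t=K_n(s,t)+O(p^{-1/4}).$$
*The entire functions $K_n$ are bounded, uniformly in $n$, on compact subsets of $\mathcal D\times\mathcal D$, where $\mathcal D=\{t\in\mathbb C:\mathcal Q(t,\bar t)<c\}$.*

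The lemma is proved in Section 4.2.

**Proof of Theorem 3.3.** *Step 1: a signed measure.* For $t\in[-1,0]$, put $a=1+t$ and $b=J-1$. Then
$$\mathcal Q(t,t)=(1-a^2)^2+2ba^2t^2+b^2t^4\le1+b^2,$$
because $1-(1-a^2)^2+b^2(1-t^4)\ge a^2+b^2a\ge2ba^2$. So $[-1,\rho]\subset\mathcal D$ for small $\rho$. We also require $(1+2\rho)^2\le\tau$.

Choose a closed elliptical region $\mathcal E\subset\mathcal D$, symmetric about the real axis, that contains $[-1,\rho]$ in its interior. On $C[0,\rho]$ define the seminorm
$$N(F)=\inf_\varphi\Big\{r\sup_{[0,\rho]}|F-\varphi|+\sup_{\mathcal E}|\varphi|\Big\},$$
where $\varphi$ ranges over real polynomials.

Let $F(t)=(1+t)^{-2}$, and suppose the expression in braces is at most $S$, where $S\ge1$. The polynomial $(1+t)^2\varphi(t)-1$ has modulus one at $-1$. It is at most $4S/r$ on $[0,\rho]$ and at most $CS$ on $\mathcal E$. The two-constants theorem [Ransford (1995), Section 4.3] gives
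$$1\le(4S/r)^{\gamma_0}(CS)^{1-\gamma_0},$$
where $\gamma_0>0$ is the harmonic measure of the slit $[0,\rho]$ seen from $-1$. Thus $N(F)\ge r^{\gamma_0}/C$ for large $r$.

By the Hahn–Banach theorem there is a real signed measure $\sigma$, dominated by $N$, with $\int Fd\sigma=N(F)$. Its total mass has modulus at most one, and we subtract that mass at the point $0$. Then
$$\sigma=r(\pi_1-\pi_0),\qquad\int Fd\sigma\ge r^{\gamma_0}/C-1,\qquad\Big|\int\varphi\,d\sigma\Big|\le C\sup_{\mathcal E}|\varphi|$$
for probability measures $\pi_0,\pi_1$ on $[0,\rho]$ and all entire $\varphi$. Apply the last bound to each variable of $K_n$. Since $r^2p^{-1/4}\to0$, Lemma 3.1 gives
$$E_{P_A}\Big(\int\mathbf L_t\,d\sigma(t)\Big)^2\le C.\tag{3.4}$$

*Step 2: the prior.* Let $U$ now consist of $r$ independent copies of $u$, and let $A_0=I+UTU'$ with $T=\mathrm{diag}(t_1,\dots,t_r)$. W.o.p. $\|U'U-I\|\le p^{-1/2+2\delta}$, and then $I\le\Sigma\le\tau I$.

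With $B=T(I+U'UT)^{-1}$ we have $\Sigma^{-1}=I+U(BU'UB-2B)U'$. Hence, w.o.p.,
$$\theta(\Sigma)=\theta(I)+w_p\Big(\sum_{j=1}^r(F(t_j)-1)+o(1)\Big).$$
Here $w_p=p^{-1}$ for the trace, and $w_p=p^{-1/2}$ for the entries $(1,1)$ and $(1,2)$. All other entries follow by permuting coordinates.

We may assume $|\widehat\theta|\le1$. Let $w_pR$ be its maximal root mean squared error, and put
$$D=\frac{\widehat\theta-\theta(I)}{w_p}-\sum_{j=1}^r(F(t_j)-1).$$
For all fixed $t_1,\dots,t_r$, averaging over $U$ and the data gives $ED^2\le(R+1)^2$ for large $n$. In particular $\beta(t_1,\dots,t_r)=ED$ satisfies $|\beta|\le R+1$.

*Step 3: changing one spike at a time.* Fix $j$. Condition on the other spikes and change measure to the model with $t_j=0$. Denote expectation in that model by $E_0$, and the corresponding error by $D_0$. Inadmissible vectors contribute $O(p^{-1})$, so
$$\beta(t_1,\dots,t_r)=E_0[D_0\mathbf L_{t_j}]-(F(t_j)-1)+O(p^{-1}).$$
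Let the $t_k$ be independent, and change the law of $t_j$ from $\pi_0$ to $\pi_1$. By (3.4) and the Cauchy–Schwarz inequality, the mean of $\beta$ changes by
$$-\frac1r\int Fd\sigma+O\Big(\frac{R+1}r\Big).$$
Summing over $j=1,\dots,r$ and using $|\beta|\le R+1$, we obtain $\int Fd\sigma\le C(R+1)$. This proves the theorem for any $\gamma<\delta\gamma_0$. $\Box$

**Corollary 3.1.** *Assume (A1) and (A2), and let $c^*(\tau)$ be the supremum of all $c$ for which $(c,\tau)$ is parametric. For every $\tau>1$,*
$$1\le c^*(\tau)\le1+(J-1)^2=\lim_{\tau'\downarrow1}c^*(\tau'),$$
*and $c^*(\tau)=1$ if and only if $X$ is normal.*

**Proof.** For normal data and $c<1$, the inverse Wishart moments show that $\frac{n-p-1}{n}S_n^{-1}$, with $S_n=Y_nY_n'/n$, satisfies (2.1). The rest follows from Theorems 3.1–3.3 and the monotonicity of $c^*$ in $\tau$. $\Box$

**Remark 1.** The standardized mixtures of $N(-a,1)$ and $N(a,1)$ with equal weights satisfy (A2), and their Fisher information takes every value in $[1,\infty)$. So every number in $[1,\infty)$ occurs as a limiting critical ratio.

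**Remark 2.** The value of $c^*(\tau)$ at a fixed $\tau$ is not determined here. The estimators use finitely many cumulants of $X$, and they rely on the mixing matrix being the positive definite root of $\Sigma$. They are polynomials of degree $O(\log^3n)$ in the data, and we make no claim about their computational cost.

## 4 Appendix

### 4.1 Proofs of Lemmas 2.1, 2.3 and 2.4

**Proof of Lemma 2.1.** For univariate polynomials $P$ of bounded degree, equivalence of norms gives $\mathrm{Var}P(X)\le C\sum_{k\ge1}EP^{(k)}(X)^2$. By the Efron–Stein inequality, a polynomial $F(x)$ of bounded degree in $p$ variables then satisfies $\mathrm{Var}F\le C\sum_{k\ge1}E\|\nabla_x^kF\|_F^2$. Induction on the degree yields
$$\mathrm{Var}F\le C\sum_{k\ge1}\|E\nabla_x^kF\|_F^2\le C\sum_{k\ge1}\|E\nabla_y^kF\|_F^2,\tag{4.1}$$
where the last step uses $\|A_0\|\le\sqrt\tau$. In particular $\mathrm{Var}\sum_ia_ig(y_i)\le C|a|^2$ for any fixed polynomial $g$.

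Now let $F=\sum_{i,j}K_{ij}g_1(y_i)g_2(y_j)$ with $g_1,g_2$ odd. The nonzero entries of $E\nabla_y^kF$ involve at most two distinct indices. Those involving $i\neq j$ are $O(|K_{ij}|+|K_{ji}|)$. Those involving only $i$ consist of a term $O(|K_{ii}|)$, the term
$$E\Big[g_1^{(k)}(y_i)\sum_{j\ne i}K_{ij}g_2(y_j)\Big],$$
and its transposed version. Since $Eg_2(y_j)=0$, the previous case bounds the displayed term by $C$ times the norm of the $i$th row of $K$. So (4.1) gives $\mathrm{Var}F\le C\|K\|_F^2$. $\Box$

**Proof of Lemma 2.3.** (a) We use Theorem 2.10 of Bandeira, Boedihardjo and van Handel (2023). Let $H=H_0+\sum g_kH_k$ be a Hermitian $d\times d$ matrix with independent standard normal $g_k$. Let $H_{\rm free}$ be obtained by replacing the $g_k$ with free semicircular elements. Put $\sigma^2=\|\sum H_k^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries. Then, with probability at least $1-e^{-t^2}$, the spectrum of $H$ lies within
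$$C\{(v\sigma)^{1/2}(\log d)^{3/4}+vt\}$$
of the spectrum of $H_{\rm free}$.

For the Hermitian dilation of $sI+W$ we have $\sigma=O(1)$ and $v=O(n^{-1/2})$. Take $t=n^{1/4}$ and a net of values of $s$. It then suffices to bound the inverse of $s+W_{\rm free}$.

On the full Fock space, $W_{\rm free}=a+b^*$, where $a=\sum W_k\otimes\ell_k$ and $b=\sum W_k\otimes\tilde\ell_k$, and the $\ell_k,\tilde\ell_k$ are creation operators of an orthonormal family. Since $b^*a=0$,
$$s+W_{\rm free}=s^{-1}(s+b^*)(s+a).$$
Moreover $\|a^j\|^2=\|b^j\|^2=\|\mathcal S^j(I)\|\le1/2$. The Neumann series show that both factors have bounded inverses.

(b) With $R=yy'-\varepsilon ww'$ we have $n\mathcal S(K)=E(RKR)-(ER)K(ER)$. The second term is $O(\|K\|)$. The first is a combination of terms $E[(w_1'Kw_2)w_1w_2']$ with $w_1,w_2\in\{y,w\}$. Test such a term against two unit vectors. By Lemma 2.1 and the Cauchy–Schwarz inequality, replacing $w_1'Kw_2$ by its mean costs $O(\|K\|_F)=O(\sqrt n\|K\|)$. $\Box$

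**Proof of Lemma 2.4.** The joint cumulant of $r$ copies of $y_i$ and $s$ copies of $y_j$ is $\kappa_{r+s}Q^{rs}_{ij}(A_0)$. Factor the two marginals out of the joint moment generating function. This shows that $Ez_iz_j$ is a fixed linear combination of terms
$$\gamma_k(i)\gamma_l(j)\prod_{a=1}^bQ^{r_as_a}_{ij},\qquad k=\sum_a r_a,\quad l=\sum_a s_a,\quad r_a+s_a\text{ even}.\tag{4.2}$$
Only odd $k,l\ge3$ occur, because the first derivative and all even derivatives of $g(x)-\Lambda_{ii}x$ have mean zero at $y_i$. This defines $\mathcal C$. Its diagonal has the stated form, since $Q^{rs}_{ii}=\sum_lA_{il}^{r+s}$.

It suffices to bound each term entrywise by $\omega_{ij}^{1/2}N_{ij}$, and its derivative in a direction $H$ by $\omega_{ij}^{1/2}N^H_{ij}$, where
$$\|N\|_1\le C,\qquad\|N^H\|_1\le C\|H\|,\qquad\|N^H\|_F\le C\|H\|_F.\tag{4.3}$$
All $\|Q^{rs}\|$ and $\|DQ^{rs}\|_*$ are bounded. Write $|A|$ for the matrix of moduli. If $r,s\ge2$, then $Q^{rs}$ and $DQ^{rs}[H]$ are dominated entrywise by constant multiples of
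$$|A|^{\circ2}(|A|^{\circ2})'\quad\text{and}\quad(|A|\circ|H|)(|A|^{\circ2})'+|A|^{\circ2}(|A|\circ|H|)',\tag{4.4}$$
and these matrices satisfy (4.3). We distinguish three cases.

- If $b=1$, then $r,s\ge3$. The bounds (4.4) hold with the additional factor $\max_l|A_{il}A_{jl}|\le\omega_{ij}$.
- If $b=2$, one factor $Q$ has even $r,s$, and (4.4) applies to it. Bound the other factor by $\omega_{ij}$, unless it is the one differentiated. In that case use $|Q_{ij}|\le\omega_{ij}^{1/2}|Q_{ij}|^{1/2}$ and the Cauchy–Schwarz inequality along rows and columns.
- If $b\ge3$, bound one undifferentiated factor by $\omega_{ij}$. At least two factors remain, and the Cauchy–Schwarz inequality applies again.

Finally, $\gamma_k(i)$ is bounded, and its derivative is at most $C$ times the norm of the $i$th row of $H$. So differentiating the coefficients in (4.2) also respects (4.3). $\Box$

### 4.2 Proof of Lemma 3.1

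Put $v=A^{-1}u$, so that $A+tuu'=A(I+tvu')$. After multiplying the data by $A^{-1}$, the likelihood ratio for one observation is
$$L(x)=\frac1{1+tu'v}\prod_{i}\frac{f(x_i-tv_i\xi)}{f(x_i)},\qquad\xi=\frac{u'x}{1+tu'v}.$$
Let $\tilde L$ correspond to $(s,\tilde u,\tilde v)$, with both vectors admissible, and put $q=u'\tilde u$.

We have $A^{-1}=I-UBU'$ with $0\le BU'UB\le B\le\rho I$. Therefore
$$v_i=u_i\big(1+O(p^{-1/2+2\delta})\big),\qquad v'\tilde u,\ u'\tilde v,\ v'\tilde v=q+O(p^{-1+3\delta}).\tag{4.5}$$

*Step 1: an integral representation.* For $\mathbf z=(a,b)$ and $\tilde{\mathbf z}=(\tilde a,\tilde b)$ in $\mathbb R\times\mathbb C$, define
$$G(\mathbf z,\tilde{\mathbf z})=\int e^{ib(x-a)+i\tilde b(x-\tilde a)}\frac{f(x-a)f(x-\tilde a)}{f(x)}\,dx .$$
Then $G(\mathbf z,0)=\chi(b)$, the characteristic function of $X$. With $e^2=a^2+\tilde a^2+(\Im b)^2+(\Im\tilde b)^2$, we claim that
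$$|G|\le\exp(Ce^2)\big(1+|\Re(b+\tilde b)|^2/C\big)^{-1/2}.\tag{4.6}$$

Since $V''$ is bounded, the ratio of densities equals $f(x-a-\tilde a)\exp(O(|a\tilde a|))$. So, by sub-Gaussianity, the modulus of the integrand has integral at most $\exp(Ce^2)$. Integration by parts gives $|G|\le C\exp(Ce^2)/|\Re(b+\tilde b)|$. These two bounds prove (4.6) for $e\ge1$. For $e\le1$, the normalized modulus is a probability density bounded below on $[-1,1]$. This gains a factor $1-\min(|\Re(b+\tilde b)|^2,1)/C$, and (4.6) follows.

Suppose $|q|\le1/2$. Integrate $L\tilde L\prod_i f(x_i)$ first over the sets on which $(\xi,\tilde\xi)$ is fixed. The Jacobian cancels the two prefactors. Fourier–Laplace inversion then gives
$$EL\tilde L=\frac1{(2\pi)^2}\int_{\mathbb R^4}e^{-i\eta\xi-i\tilde\eta\tilde\xi}\prod_iG(\mathbf z_i,\tilde{\mathbf z}_i)\,d\mathbf w .\tag{4.7}$$
Here $\mathbf w=(\xi,\tilde\xi,\eta_0,\tilde\eta_0)$, and for a fixed $\beta>0$
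$$\eta=\eta_0-i\beta\xi,\quad\tilde\eta=\tilde\eta_0-i\beta\tilde\xi,\quad\mathbf z_i=(tv_i\xi,\eta u_i),\quad\tilde{\mathbf z}_i=(s\tilde v_i\tilde\xi,\tilde\eta\tilde u_i).$$
Each sign of $u_i\tilde u_i$ occurs at least $p/5$ times. For small $\beta$ and $\rho\le\beta$, (4.6) thus bounds the integrand by
$$e^{-\beta(\xi^2+\tilde\xi^2)/2}\Big(1+\frac{\eta_0^2+\tilde\eta_0^2}{Cp}\Big)^{-p/10}\le C_k(1+|\mathbf w|)^{-k}\tag{4.8}$$
for every fixed $k$ and large $p$. This also justifies the inversion.

*Step 2: expansion.* Let $\mathfrak m$ be the complex measure obtained from (4.7) by replacing $G(\mathbf z_i,\tilde{\mathbf z}_i)$ with $\chi(\eta u_i)\chi(\tilde\eta\tilde u_i)$. Its density also satisfies (4.8). It is a product of two even measures of mass one, and it does not depend on $s,t$. Under Fourier inversion, multiplication by $i\eta$ acts as $-\partial_\xi$ on the density of $u'x$. Hence
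$$\int\xi^2d\mathfrak m=|u|^2=1+O(p^{-1/2}),\qquad\int i\eta\xi\,d\mathfrak m=1,\qquad\int\eta^2d\mathfrak m=0.\tag{4.9}$$

Near the origin, $\log[G/(\chi(b)\chi(\tilde b))]$ is jointly even and vanishes when either argument is zero. It therefore equals
$$-b\tilde b+i(a\tilde b+\tilde ab)+Ja\tilde a+k_4(\mathbf z,\tilde{\mathbf z})+O(|\mathbf z|^6+|\tilde{\mathbf z}|^6).$$
Here we used $EXV'(X)=1$ and $EV'(X)^2=J$, and $k_4$ has bidegrees $(1,3)$, $(2,2)$ and $(3,1)$.

By (4.8) we may restrict to $|\mathbf w|\le p^{1/8}$, where all arguments are small. Let $\Delta$ be the sum of these logarithms over $i$. By (4.5),
$$|\Delta|\le C(|q|+p^{-1+3\delta})(1+|\mathbf w|)^6 .$$
Expand $e^\Delta$ to second order. The remainder is at most $|\Delta|^3\max(1,|e^\Delta|)$, and (4.8) controls its integral.

In $\int\Delta\,d\mathfrak m$, terms of odd bidegree vanish, and the sixth-order error is $O(p^{-3/2})$. Since $\sum_iu_i^2\tilde u_i^2=3/p+O(p^{-2})$, (4.5) and (4.9) give
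$$\int\Delta\,d\mathfrak m=\pi(s,t)/p+O(p^{-3/2+2\delta})$$
for a fixed polynomial $\pi$. By (4.9), the leading term of $\int\Delta^2d\mathfrak m$ is $q^2$ times
$$\mathrm{tr}\left[\begin{pmatrix}0&t\\t&t^2\end{pmatrix}\begin{pmatrix}1&1\\1&J\end{pmatrix}\begin{pmatrix}0&s\\s&s^2\end{pmatrix}\begin{pmatrix}1&1\\1&J\end{pmatrix}\right]=\mathcal Q(s,t).$$
Its error is $O(|q|p^{-1+3\delta}+q^2p^{-1/2}+p^{-2+6\delta})$. Since $\delta=1/20$, we obtain for $|q|\le1/2$
$$EL\tilde L=1+\tfrac12q^2\mathcal Q(s,t)+\frac{\pi(s,t)}p+O(|q|^3+p^{-5/4}).\tag{4.10}$$

*Step 3: averaging over the spikes.* The quantity $E_{P_A}\mathbf L_s\mathbf L_t$ is the expectation of $(EL\tilde L)^n$ over independent $u,\tilde u$, restricted to admissible pairs. The variable $\sqrt p\,q-2$ is $p^{-1/2}$ times a sum of $p-2$ independent signs. Hence
$$Ee^{\alpha pq^2}\le C_\alpha\qquad\text{for every }\alpha<1/2.\tag{4.11}$$

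Choose $q_0$ and $\rho$ so small that (4.10) gives $(EL\tilde L)^n\le Ce^{pq^2/4}$ for $|q|\le q_0$. By (4.11), the range $p^{-1/2+\delta}<|q|\le q_0$ contributes less than any power of $1/p$.

For $|q|>q_0$, Taylor's formula gives
$$L\le\exp\Big\{C\rho\Big[(u'x)^2+\Big(\sum_iv_iV'(x_i)\Big)^2\Big]\Big\}.$$
Both sums are uniformly sub-Gaussian, so $EL\tilde L\le1+C\rho$. This range contributes at most $C(1+C\rho)^ne^{-pq_0^2/3}$, which is exponentially small if $\rho$ is small.

On the remaining range, take the $n$th power of (4.10). Then restore the omitted pairs $(u,\tilde u)$, using (4.11). This proves the approximation in the lemma with
$$K_n(s,t)=E\exp\Big\{\frac n2q^2\mathcal Q(s,t)+\frac np\pi(s,t)\Big\}.$$
Finally, $|\mathcal Q(s,t)|^2\le\mathcal Q(s,\bar s)\mathcal Q(t,\bar t)$ by the Cauchy–Schwarz inequality. On a compact subset of $\mathcal D\times\mathcal D$, the number $n|\mathcal Q|/(2p)$ is therefore eventually bounded by a constant below $1/2$. So (4.11) bounds $K_n$. $\Box$
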